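# A Linear Quantum Query Lower Bound for High-Dimensional Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization models an expensive objective as a Gaussian process (GP), and it becomes difficult when the objective has many variables. Quantum computers are a tempting remedy, since one evaluation in superposition can reveal an entire gradient. Whether a few such evaluations can maximize a GP sample has remained open: for a fixed kernel, the known obstructions concern restricted circuits of at most logarithmic depth. We prove a lower bound that is linear in the dimension $d$ and holds for every quantum algorithm, at every precision. For the squared exponential kernel with length scale $L^{-1/2}$ on the hypercube, the maximum is of order $\sqrt d$, while $T$ queries find value at most $O\big(\sqrt{d/L}\,\log L+\sqrt{T\log(ed/T)}\big)$. One query already finds value $\Omega(\sqrt{d/L})$, so this determines the optimal value within a factor $O(\log L)$ for every budget up to $d/L$. The method also gives lower bounds on the sphere, for QAOA at any sublinear depth, and for tensor PCA.

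## 1. Introduction

Bayesian optimization is often applied to problems with many variables, such as neural architecture search (Oh et al., 2019). Its standard guarantees, however, degrade exponentially with the dimension (Srinivas et al., 2010).

Quantum access to the objective might help. It reduces the cost of observation noise (Dai et al., 2023), and a single precise query can return a whole gradient (Jordan, 2005). The quantum approximate optimization algorithm, QAOA (Farhi et al., 2014), uses the same access and spends one query per layer.

For example, suppose that the score of a design with $d$ binary options is drawn from a GP whose correlation length is one percent of the options. Could $\log^2 d$ quantum queries find a nearly optimal design? The two usual approaches to such questions do not apply. The first hides a feature that most queries cannot touch. But raising a smooth GP at one point changes it everywhere, and a precise query registers the change. The second uses the locality of shallow circuits, which is lost beyond logarithmic depth.

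We bound the sensitivity of a quantum optimizer to a peak planted in its objective. The peak produces very large phases. We show that most of each phase can be moved to a register that the algorithm never sees, and that the remainder is controlled by a tensor of low rank. Our contributions are:

- We prove that, at short enough length scales, reaching a constant fraction of the maximum on the hypercube takes $\Omega(d)$ quantum queries.
- We determine the optimal value up to a factor $O(\log L)$ for all budgets between $1$ and $d/L$.
- We show that on the dense $p$-spin model, QAOA at any depth $o(d)$ has approximation ratio $O(\log p/\sqrt p)$.

The next section describes the prior and the query model.

## 2. Background

Throughout, $C$ and $c$ are positive universal constants that may change between occurrences. The product $z\cdot w=\sum_i z_iw_i$ has no complex conjugation, and $|z|$ is the Euclidean norm.

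**Bayesian optimization.** The objective $f$ is a centered GP on the unit sphere of $\mathbb R^d$, with covariance $\xi(x\cdot x')$. An algorithm queries $f$ and returns a point $X$ of the search space, which is either the sphere or the hypercube $\{\pm d^{-1/2}\}^d$. Its *value* is $\mathbb E f(X)$, which we compare with $\mathbb E\max f$.

We focus on two kernels. The squared exponential kernel is $\xi(t)=e^{L(t-1)}$, that is, $\exp(-L|x-x'|^2/2)$. On the hypercube it is the diffusion kernel used in combinatorial Bayesian optimization (Oh et al., 2019). The polynomial kernel $\xi(t)=t^p$ defines the $p$-spin model.

**Setting.** We first treat kernels with a bounded range of degrees. Section 5 removes this restriction for the squared exponential kernel.

**Assumption 1.** $\xi(t)=\sum_{j=p}^D c_jt^j$, where $1\le p\le D$, $c_j\ge0$ and $\sum_jc_j=1$.

Let $H=\bigoplus_{j=p}^D(\mathbb R^d)^{\otimes j}$, with complexification $H_{\mathbb C}$, and let $\phi(x)=(\sqrt{c_j}\,x^{\otimes j})_j$. Then $f(x)=G\cdot\phi(x)$ for a standard Gaussian $G\in H$.

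**Definition 1.** A tensor $z\in H_{\mathbb C}$ has **rank** at most $r$ if $z\in\bigoplus_jV^{\otimes j}$ for a subspace $V\subseteq\mathbb C^d$ of dimension at most $r$. Its **injective seminorm** is
$$\|z\|_*=\sup\{|z\cdot\phi(x)|:x\in\mathbb C^d,\ |x|\le1\}.$$

Both quantities are subadditive. Both are invariant under conjugation and under the unitary group $U(d)$, which acts by $U^{\otimes j}$ in degree $j$.

Let $\gamma$ be the probability measure on $H_{\mathbb C}$ with density proportional to $e^{-|w|^2}$. On the unit ball of $\mathbb C^d$, the map $\phi$ is $D$-Lipschitz and has norm at most one. Dudley's inequality and Gaussian concentration (Vershynin, 2018) therefore give, for $q\ge1$,
$$R_q:=\Big(\int\|w\|_*^q\,d\gamma\Big)^{1/q}\le C\big(\sqrt{d\log 2D}+\sqrt q\big).\tag{1}$$

**Polynomials.** Write a polynomial of degree at most $n$ as $P(x)=\sum_jA_j\cdot x^{\otimes j}$ with symmetric tensors $A_j$. Its Bombieri norm, $\|P\|_{\rm B}^2=\sum_j|A_j|^2$, is unitarily invariant. For a finite measure $\nu$ on the real unit sphere, put
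$$N_m(\nu)=\sup_{x\in\operatorname{supp}\nu}\int|x\cdot x'|^m\,d\nu(x').$$
We use three elementary facts.

- **(P1)** If $|x|=1$, then $|P(x)|^2\le(n+1)\|P\|_{\rm B}^2$.
- **(P2)** If every monomial of $P$ has degree at least $m$, then $\int|P|^2d\nu\le(n+1)N_m(\nu)\|P\|_{\rm B}^2$.
- **(P3)** If $P$ depends only on the first $r\ge1$ variables, then $\|P\|_{\rm B}^2\le\binom{n+r}{r}\mathbb E|P(x)|^2$, where $x$ is uniform on the unit sphere of $\mathbb C^r$.

The first is Cauchy–Schwarz. For the second, Schur's test for the kernel $(x\cdot x')^j$ gives $\int|A_j\cdot x^{\otimes j}|^2d\nu\le N_j(\nu)|A_j|^2$, and $N_j\le N_m$ for $j\ge m$. For the third, different degrees are orthogonal on the complex sphere, and $\mathbb E|A_j\cdot x^{\otimes j}|^2=|A_j|^2/\binom{j+r-1}{j}$.

### 2.1 Quantum queries

**Definition 2.** A **$T$-query algorithm** has finitely many basis states $a$, an initial unit vector $\psi_0$, and unitaries $U_1,\dots,U_T$ that do not depend on $f$. For each step $t$, state $a$ is labeled with a unit vector $y_{t,a}\in\mathbb R^d$ and a strength $s_{t,a}\in\mathbb R$. The state evolves by
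$$\psi_t=U_tO_t\psi_{t-1},\qquad O_t|a\rangle=e^{is_{t,a}f(y_{t,a})}|a\rangle.$$
The algorithm measures $a$ in $\psi_T$ and returns an associated point $X=X_a$.

We assume $T\ge1$ and place no limit on the strengths, the memory or the computation. Intermediate measurements can be deferred as usual. An oracle that writes a rounded value of $f(y)$ into a register can be approximated arbitrarily well with two of our queries, by phase estimation and uncomputation. Our bounds therefore hold for such oracles as well.

Let $v_{t,a}=s_{t,a}\phi(y_{t,a})/\sqrt2$, a real tensor of rank at most one. Multiplying out the evolution gives a finite sum
$$\psi_t=\sum_u e^{i\sqrt2\,G\cdot u}\,\alpha_{t,u}.$$
The vectors $\alpha_{t,u}$ do not depend on $G$, and each *frequency* $u\in H$ has rank at most $t$. Since the evolution is unitary for every $G$,
$$\Big|\sum_ue^{ih\cdot u}\alpha_{t,u}\Big|=1\quad\text{for all }h\in H.\tag{2}$$

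## 3. Without a planted peak

In this section we study an ordinary run under Assumption 1. We first represent the run by a holomorphic function. We then show that low rank controls its derivatives, and finally that its frequency can be estimated.

For real $u,v\in H$, define
$$e_u(w)=\exp\big(iu\cdot w-|u|^2/2\big),\qquad (W_vF)(w)=e_v(w)F(w+iv).$$
A Gaussian integral gives $\int e_u\overline{e_v}\,d\gamma=e^{-|u-v|^2/2}$. Also $|e_v(w)|^2e^{-|w|^2}=e^{-|w+iv|^2}$. Thus $W_v$ is unitary on $L^2(\gamma)$, with inverse $W_{-v}$, and for every $g\ge0$,
$$W_ve_u=e_{u+v},\qquad\int g(w)\,|W_vF|^2\,d\gamma=\int g(w-iv)\,|F|^2\,d\gamma.\tag{3}$$

We use two copies of the variable $w$. Put $E_u(w,w')=e_u(w)e_u(w')$ and
$$\Psi_t=\sum_uE_u\,\alpha_{t,u}.$$
The functions $E_u$ and the random variables $e^{i\sqrt2G\cdot u}$ have the same Gram matrix, $e^{-|u-v|^2}$. Hence $\iint|\Psi_{t,a}|^2\,d\gamma\,d\gamma$ is the probability of measuring $a$ in $\psi_t$, averaged over $G$. Let $Q_t$ be the law of $(a,w,w')$ with density $|\Psi_{t,a}(w,w')|^2$ relative to counting measure and $\gamma\otimes\gamma$.

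### 3.1 Reducing the dimension

Let $\mathcal F$ be the Hilbert space of entire functions in $L^2(\gamma)$ (Bargmann, 1961). The group $U(d)$ acts on it unitarily by $F\mapsto F\circ U^{-1}$. Let $\mathcal F_r$ consist of the functions that depend only on tensor entries whose indices are all at most $r$.

Call $\mathcal Q:\mathcal F\to[0,\infty]$ an *invariant form* if it is an increasing limit of forms $\langle F,AF\rangle$, with $A$ bounded, positive semidefinite and commuting with $U(d)$. For vector-valued $F$, we sum $\mathcal Q$ over the components. By truncation, $\int g|F|^2d\gamma$ is an invariant form whenever $g\ge0$ is $U(d)$-invariant.

**Lemma 1.** *Let $0\le r\le d$, and let $F=\sum_ue_u\alpha_u$ be a finite sum over real tensors of rank at most $r$, with coefficients in a Hilbert space. There are $F_1,F_2,\ldots\in\mathcal F_r$ such that $\mathcal Q(F)=\sum_i\mathcal Q(F_i)$ for every invariant form $\mathcal Q$.*

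*Proof.* It suffices to treat scalar $F$. Decompose $\mathcal F=\bigoplus_\pi S_\pi\otimes M_\pi$, where the $S_\pi$ are inequivalent irreducible representations of $U(d)$. By Schur's lemma, an operator commuting with the group has the form $A=\bigoplus_\pi I\otimes A_\pi$.

Consider the subgroup that fixes the first $r$ coordinates and multiplies the others by a common phase. A monomial in $w$ is an eigenvector of this subgroup, and it is fixed exactly when it involves no index above $r$. So $\mathcal F_r$ is the fixed space of the subgroup. It therefore equals $\bigoplus_\pi S^0_\pi\otimes M_\pi$, where $S_\pi^0$ is the fixed space in $S_\pi$.

By the rank assumption, each $e_u$ is a $U(d)$-translate of an element of $\mathcal F_r$. Thus $F$ has components only where $S^0_\pi\ne0$. Write $F=\sum_{\pi,k}b_{\pi k}\otimes m_{\pi k}$, with $(b_{\pi k})_k$ an orthonormal basis of $S_\pi$, and choose unit vectors $s_\pi\in S_\pi^0$. The functions $F_{\pi k}=s_\pi\otimes m_{\pi k}$ lie in $\mathcal F_r$ and satisfy
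$$\langle F,AF\rangle=\sum_{\pi,k}\langle m_{\pi k},A_\pi m_{\pi k}\rangle=\sum_{\pi,k}\langle F_{\pi k},AF_{\pi k}\rangle.$$
Monotone convergence completes the proof. ∎

Lemma 1 is the reason that the binomial coefficient in the next bound involves the rank instead of the dimension.

**Lemma 2.** *Let $F=\sum_ue_u\alpha_u$ be a finite sum with scalar coefficients, and let $b\in H$ be such that every $u-b$ has rank at most $r$, where $r\ge1$. For $k\ge0$, define*
$$P_w(x)=\sum_u\big((u-b)\cdot\phi(x)\big)^ke_u(w)\alpha_u.$$
*Then*
$$\int\|P_w\|_{\rm B}^2\,d\gamma\le\binom{Dk+r}{r}\int\|w+ib\|_*^{2k}\,|F(w)|^2\,d\gamma.$$

*Proof.* We may assume $r\le d$. Applying $W_{-b}$ and (3), we may also assume $b=0$. Then $P_w(x)=(-i)^k\partial_{\phi(x)}^kF(w)$, where $\partial_h$ is the holomorphic derivative in direction $h$. This formula defines the left side for every $F\in\mathcal F$.

The left side is $U(d)$-invariant, because $\phi$ is equivariant and the Bombieri norm is invariant. It is additive over the homogeneous parts of $F$, each of which lies in a finite-dimensional space. So it is an invariant form, as is the right side. By Lemma 1, it suffices to prove the inequality for $F\in\mathcal F_r$.

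In that case $P_w$ depends only on $x_1,\dots,x_r$ and has degree at most $Dk$. By (P3), it is enough to show, for each unit $x\in\mathbb C^r$, that
$$\int|\partial^k_{\phi(x)}F|^2\,d\gamma\le\int\|w\|_*^{2k}|F|^2\,d\gamma.$$
Since $|\phi(x)|=1$, we can choose unitary coordinates on $H_{\mathbb C}$ whose first coordinate is $\zeta=w\cdot\phi(\bar x)$. Then $\partial_{\phi(x)}=\partial/\partial\zeta$. Expand $F$ in powers of $\zeta$. The terms are orthogonal, and they remain so after differentiation or multiplication by $\zeta^k$.

Differentiating $k$ times kills the terms of degree $n<k$ and multiplies the squared norm of the others by $n!/(n-k)!$. Multiplying by $\zeta^k$ multiplies the squared norm by $(n+k)!/n!$, which is at least as large. The claim follows because $|\zeta|\le\|w\|_*$. ∎

### 3.2 Estimating the frequency

For a single frequency $u$, the measure $|e_u|^2d\gamma$ is a Gaussian centered at $-iu$. This suggests estimating $u$ from a low-rank approximation of $w$. Let
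$$\delta_t(w)=\inf\{\|w-z\|_*:\operatorname{rank}z\le t\}.$$
Fix a dense sequence of tensors of rank at most $t$, and let $z_t(w)$ be its first member with $\|w-z_t(w)\|_*\le\delta_t(w)+1$. Define
$$\hat u_t(w)=-\operatorname{Im}z_t(w),\qquad\rho_t(w)=\|w+i\hat u_t(w)\|_*.$$
The estimate $\hat u_t$ is real, measurable and of rank at most $2t$. In particular $\hat u_0=0$.

**Lemma 3.** *Under $Q_t$, for every $q\ge1$,*
$$\big(\mathbb E\,\rho_t(w)^q\big)^{1/q}\le2R_q+1,\qquad\big(\mathbb E\|w'-w\|_*^q\big)^{1/q}=\sqrt2R_q.$$

*Proof.* The function $\Psi_t$ depends only on $w+w'$. So $(w'-w)/\sqrt2$ has law $\gamma$, which gives the second claim.

For the first, note that $w+i\hat u_t=\operatorname{Re}w+i\operatorname{Im}(w-z_t)$. Taking real or imaginary parts does not increase $\|\cdot\|_*$, so
$$\rho_t(w)\le\|\operatorname{Re}w\|_*+\delta_t(w)+1.$$
We bound each of the first two terms by $R_q$ in $L^q$.

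Sum over $a$ and integrate out $w'$ and $\operatorname{Im}w$. The density of $\operatorname{Re}w$ at $h$, relative to its law under $\gamma$, is
$$\sum_{u,v}\langle\alpha_{t,v},\alpha_{t,u}\rangle\,e^{ih\cdot(u-v)}e^{-3|u-v|^2/4}=\mathbb E_G\Big|\sum_ue^{i(h+\sqrt{3/2}\,G)\cdot u}\alpha_{t,u}\Big|^2.$$
By (2) this equals one. So $\operatorname{Re}w$ has the same law as under $\gamma$, which bounds the first term.

The function $\delta_t$ is $U(d)$-invariant. Apply Lemma 1 in the variable $w$, with $r=\min(t,d)$ and Hilbert space coefficients $e_u(w')\alpha_{t,u}$. This gives
$$\mathbb E\,\delta_t^q=\sum_i\int\delta_t^q\,|F_i|^2\,d\gamma,\qquad\sum_i\int|F_i|^2\,d\gamma=1.$$
Let $\Pi$ keep the tensor entries whose indices are all at most $r$. Then $\delta_t(w)\le\|w-\Pi w\|_*$, while $F_i$ depends only on $\Pi w$. Under $\gamma$ these two parts of $w$ are independent and centered. Independence and then Jensen's inequality give
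$$\mathbb E\,\delta_t^q\le\int\|w-\Pi w\|_*^q\,d\gamma\le R_q^q.\qquad∎$$

## 4. With a planted peak

We now raise the objective near a unit vector $x$, replacing $G$ by $G+\lambda\phi(x)$. Let $\Pr_x$ be the resulting law of the measured state $a$. We first bound how often the algorithm locates $x$ (Theorem 1). We then convert this into bounds on its value in an ordinary run (Theorems 2 and 3).

### 4.1 Sensitivity of the output

For an integer $K\ge1$ and a large enough universal constant $C_0$, define
$$R=\sqrt{d\log2D}+\sqrt K,\qquad\kappa=\frac{C_0\lambda R}{K},\qquad M=\binom{DK+5T}{5T}.$$

**Theorem 1.** *Suppose Assumption 1 holds. Let $\nu$ be a finite measure on the unit sphere, and let $S_a$ be measurable sets with $\nu(S_a)\le m$. For every $T$-query algorithm, every $\lambda>0$ and every $K\ge1$,*
$$\int\Pr\nolimits_x[x\in S_a]\,d\nu(x)\le M^6\Big(m\,(e+\kappa)^{2K}+N_{pK}(\nu)\,\kappa^{2K+2}\Big).$$

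*Proof.* Write $\mu=\sqrt2\lambda$ and $\ell(u)=\mu\,u\cdot\phi(x)$. The planted run is represented by
$$\Psi_t^x=\sum_ue^{i\ell(u)}E_u\,\alpha_{t,u}.$$
Norms of such functions are $L^2$ norms in $(a,w,w')$. We have $\Psi^x_t=U_t\mathcal O_t^x\Psi^x_{t-1}$, where the unitary $\mathcal O^x_t$ acts on component $a$ by $e^{i\ell(v)}W_v\otimes W_v$ with $v=v_{t,a}$.

*An approximation.* Let $\tau(c,z)$ be the Taylor polynomial of $e^{iz}$ of order $K$ about $c$. Its derivative in $c$ telescopes:
$$\tau(c,z)=e^{ic}\sum_{k=0}^K\frac{(i(z-c))^k}{k!},\qquad\partial_c\tau(c,z)=ie^{ic}\,\frac{(i(z-c))^K}{K!}.\tag{4}$$
We expand each phase about its estimate from Section 3.2:
$$\chi_t^x=\sum_u\tau\big(\ell(\hat u_t(w)),\ell(u)\big)\,E_u\,\alpha_{t,u}.$$
Since $\chi_0^x=\Psi_0^x$, unitarity gives
$$\|\Psi^x_T-\chi^x_T\|\le\sum_{t=1}^T\|\Delta_t^x\|,\qquad\Delta_t^x=(U_t\mathcal O_t^x)^{-1}\chi^x_t-\chi^x_{t-1}.$$

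*The error of one query.* Fix $t$, $a$ and $w$, and let $v=v_{t,a}$. Define the real tensors
$$b_0=\hat u_{t-1}(w),\qquad b_1=\hat u_t(w-iv)-v,\qquad b_\theta=(1-\theta)b_0+\theta b_1.$$
They depend on neither $x$ nor $w'$. Component $a$ of $U_t^{-1}\chi_t^x$ is
$$\sum_u\tau\big(\ell(\hat u_t(w)),\ell(u+v)\big)\,E_{u+v}\,\alpha_{t-1,u}(a).$$
The operator $W_{-v}\otimes W_{-v}$ sends $g(w)E_{u+v}$ to $g(w-iv)E_u$. Also $e^{-is}\tau(c,z+s)=\tau(c-s,z)$. Undoing the query therefore only moves the center of the expansion:
$$\Delta^x_{t,a}=\sum_u\big[\tau(\ell(b_1),\ell(u))-\tau(\ell(b_0),\ell(u))\big]E_u\,\alpha_{t-1,u}(a).$$
Now integrate (4) along $c=\ell(b_\theta)$. The factor $e^{ic}$ has modulus one and does not depend on $u$, so
$$|\Delta_{t,a}^x|\le\frac{\mu^{K+1}}{K!}\,\|b_1-b_0\|_*\int_0^1|P_\theta(x)|\,d\theta,\tag{5}$$
where
$$P_\theta(x)=\sum_u\big((u-b_\theta)\cdot\phi(x)\big)^KE_u\,\alpha_{t-1,u}(a).$$
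The monomials of $P_\theta$ have degrees between $pK$ and $DK$. Each $u-b_\theta$ has rank at most $(t-1)+2(t-1)+2t+1\le5T$.

Let $Z=\rho_{t-1}(w)+\rho_t(w-iv)+\|w'-w\|_*$, and let $Z_0$ be the sum of its first two terms. Those terms are $\|w+ib_0\|_*$ and $\|w+ib_1\|_*$. Hence
$$\|b_1-b_0\|_*\le Z_0,\qquad\|w'+ib_\theta\|_*\le Z.$$
Square (5), apply Jensen's inequality in $\theta$, and use (P2) to integrate over $x$. Next apply Lemma 2 in the variable $w'$, with coefficients $e_u(w)\alpha_{t-1,u}(a)$. The factor $Z_0$ is constant in this integral. Finally integrate over $w$, sum over $a$, and use $Z_0\le Z$. We obtain
$$\int\|\Delta_t^x\|^2d\nu\le\Big(\frac{\mu^{K+1}}{K!}\Big)^2(DK+1)\,N_{pK}(\nu)\,M\;\mathbb E_{Q_{t-1}}Z^{2K+2}.$$

By (3) and the unitarity of $U_t$, the law of $w-iv_{t,a}$ under $Q_{t-1}$ is the law of $w$ under $Q_t$. So Lemma 3 applies to all three terms of $Z$. Together with (1), it bounds the $L^{2K+2}$ norm of $Z$ by $C_1R$ for a universal $C_1$.

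Put $y=\mu C_1R$, and choose $C_0$ so that $\kappa=ey/K$. Then $y^{K+1}/K!\le(K+1)\kappa^{K+1}$, and summing over the queries gives
$$\int\|\Psi_T^x-\chi_T^x\|^2d\nu\le T^2(K+1)^2(DK+1)\,M\,N_{pK}(\nu)\,\kappa^{2K+2}.\tag{6}$$

*The size of the approximation.* By (P1), pointwise in $(a,w,w')$,
$$\sup_x|\chi^x_{T,a}|\le\sqrt{DK+1}\,\sum_{k=0}^K\frac{\mu^k}{k!}\Big\|\sum_u\big((u-\hat u_T(w))\cdot\phi(\cdot)\big)^kE_u\,\alpha_{T,u}(a)\Big\|_{\rm B}.$$
Here $u-\hat u_T$ has rank at most $3T$, and $\|w'+i\hat u_T(w)\|_*\le\|w'-w\|_*+\rho_T(w)$. By Lemmas 2 and 3, the $k$th Bombieri norm has $L^2$ norm at most $\sqrt M(C_1R)^k$. Also
$$\sum_{k\le K}\frac{y^k}{k!}\le\Big(1+\frac yK\Big)^K\sum_k\frac{K^k}{k!}=(e+\kappa)^K.$$
Minkowski's inequality now gives
$$\sum_a\iint\sup_x|\chi_{T,a}^x|^2\,d\gamma\,d\gamma\le(DK+1)\,M\,(e+\kappa)^{2K}.\tag{7}$$

*Combining the bounds.* The quantity in the theorem is $\sum_a\int_{S_a}\|\Psi^x_{T,a}\|^2d\nu(x)$. It is at most twice (6) plus $2m$ times (7). Since $M\ge\max(DK,5T)$, we have
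$$2T^2(K+1)^2(DK+1)\le(5T)^2(DK)^3\le M^5,$$
which completes the proof. ∎

The query strengths do not appear in this bound.

### 4.2 Value of the output

An algorithm that finds high points in an ordinary run must also find planted peaks unusually often.

**Corollary 1.** *Suppose Assumption 1 holds and $X$ lies in a finite set of unit vectors, with counting measure $\nu$. Then*
$$\Pr[f(X)\ge\lambda]\le2M^6N_{pK}(\nu)\,(e+\kappa)^{4K}e^{-\lambda^2/2}.$$

*Proof.* The density of $G+\lambda\phi(x)$ relative to $G$ is $e^{\lambda f(x)-\lambda^2/2}$. This is at least $e^{\lambda^2/2}$ when $f(x)\ge\lambda$. Hence
$$\Pr[f(X)\ge\lambda]\le e^{-\lambda^2/2}\sum_x\Pr\nolimits_x[X=x].$$
Apply Theorem 1 with $S_a=\{X_a\}$, noting that $N_{pK}(\nu)\ge1$. ∎

It remains to choose $K$. We begin with the hypercube.

**Theorem 2.** *Suppose Assumption 1 holds with $2\le p\le d$ and $D\le4p$. Let $T\le d$ and*
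$$\Gamma=\frac{d\log^2p}{p}+T\log\frac{ed}T.$$
*Every $T$-query algorithm with output in the hypercube satisfies $\Pr[f(X)\ge\lambda]\le\exp(C\Gamma-\lambda^2/4)$ for all $\lambda>0$. In particular, $\mathbb Ef(X)\le C\sqrt\Gamma$.*

*Proof.* Let $h=\min\{\log p,\log(ed/T)\}$ and $K=\lceil dh/p\rceil$. Then $d/(2p)\le K\le3dh/p\le2d$. We bound the factors in Corollary 1 in turn. First,
$$N_{pK}(\nu)=\sum_{j=0}^d\binom dj\Big|1-\frac{2j}d\Big|^{pK}\le2\big(1+e^{-2h}\big)^d\le2\exp(d/p+T).$$
Second, $DK\le12d\log(ed/T)$, so
$$\log M\le5T\log\Big(e+\frac{eDK}{5T}\Big)\le CT\log\frac{ed}{T}.$$
Third, $R\le C\sqrt{d\log p}$, so $\kappa\le Cp^2\lambda/\sqrt d$. Therefore
$$4K\log(e+\kappa)\le CK\log p+\frac{4K\lambda}{\sqrt d}\le CK\log p+\frac{\lambda^2}4.\tag{8}$$
The last step uses $4K\lambda/\sqrt d\le16K^2/d+\lambda^2/4$ and $K\le2d$. Since $K\log p\le3\Gamma$ and $\Gamma\ge1$, the tail bound follows. Integrating it bounds the expectation. ∎

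On the sphere, we first round the output to a net.

**Theorem 3.** *Suppose Assumption 1 holds with $16\le p\le d$ and $D\le4p$. Every algorithm with $T\le d/\log p$ queries and output on the sphere satisfies $\mathbb Ef(X)\le C\sqrt{d\log\log p}$.*

*Proof.* Round $X$ to a maximal $\delta$-separated subset of the sphere, where $\delta=(p\log p)^{-1/2}$. We have $\mathbb E(f(x)-f(x'))^2\le D|x-x'|^2$. By Dudley's inequality, rounding changes the value by at most
$$\mathbb E\sup_{|x-x'|\le\delta}|f(x)-f(x')|\le C\delta\sqrt{Dd\log(C/\delta)}\le C\sqrt d.$$

Take $K=\lceil d/\log p\rceil$ and $n=pK$. For unit vectors, $|x\cdot x'|^n\le e^{-n|x-x'|^2/2}+e^{-n|x+x'|^2/2}$. A ball of radius $s$ contains at most $(1+2s/\delta)^d$ net points. Sum over shells of width $\sqrt{d/n}\le\delta\log p$ around $\pm x$ to get
$$N_n(\nu)\le2(1+2\log p)^d\sum_{j\ge0}\big((j+1)e^{-j^2/2}\big)^d\le(C\log p)^d.$$
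Since $T\le K$, we have $\log M\le5K\log(e(D+5))\le Cd$. Again $\kappa\le Cp^2\lambda/\sqrt d$, so (8) holds, now with $K\log p\le2d$. For the rounded output, Corollary 1 gives the tail bound $\exp(Cd\log\log p-\lambda^2/4)$. Integrating completes the proof. ∎

## 5. Without the degree assumption

The squared exponential kernel contains every degree, but nearly all of its weight lies near degree $L$. This yields our main result.

**Theorem 4.** *Let $\xi(t)=e^{L(t-1)}$ with $32\le L\le d$, and consider any $T$-query algorithm.*

*(a) On the hypercube, $\mathbb E\max f\ge c\sqrt d$, while for $T\le d$,*
$$\mathbb Ef(X)\le C\Big(\sqrt{d/L}\,\log L+\sqrt{T\log(ed/T)}\Big).$$

*(b) On the sphere, $\mathbb E\max f\ge c\sqrt{d\log L}$, while for $T\le d/\log L$,*
$$\mathbb Ef(X)\le C\sqrt{d\log\log L}.$$

*Proof.* The coefficients of $\xi$ are the Poisson probabilities with mean $L$. Let $p=\lceil L/2\rceil$ and $D=\lfloor2L\rfloor$, and let $\xi_2$ collect the terms with degree outside $[p,D]$. Chernoff's bound gives $\varepsilon:=\xi_2(1)\le2e^{-L/8}$. Cauchy–Schwarz then gives $\xi_2'(1)\le\sqrt{\varepsilon(L^2+L)}\le C/L$.

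Write $f=\sqrt{1-\varepsilon}\,f_1+f_2$, where $f_1$ satisfies Assumption 1 and $f_2$ is independent with kernel $\xi_2$. We have $\mathbb E(f_2(x)-f_2(x'))^2\le\xi_2'(1)|x-x'|^2$. The Sudakov–Fernique comparison with a linear process gives $\mathbb E\max f_2\le C\sqrt{d/L}$.

Condition on $f_2$ and absorb its phases into the unitaries $U_t$. What remains is a $T$-query algorithm for $f_1$, so Theorems 2 and 3 give the upper bounds.

The bounds on the maxima follow from Sudakov's minoration. The hypercube contains $e^{cd}$ points with pairwise inner products at most $1/2$ in absolute value. The sphere contains $L^{cd}$ points at pairwise distance at least $L^{-1/2}$. In both sets the correlations are at most $e^{-1/2}$. ∎

**Corollary 2.** *For every $\epsilon>0$ there are $L_0$ and $c_\epsilon>0$ such that, for $L_0\le L\le d$, any algorithm on the hypercube with $\mathbb Ef(X)\ge\epsilon\,\mathbb E\max f$ makes at least $c_\epsilon d$ queries.*

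Part (a) is nearly attained by QAOA of depth one. Calculations of this kind are known for spin glasses (Basso et al., 2022), and we include a short one for our kernel. We index the hypercube by sign vectors $\sigma$ and the Hadamard basis by sets $S\subseteq[d]$.

> **Algorithm 1** (one query)
>
> 1. Set $\eta=(1-e^{-2L/d})/2$, $s=(2\eta)^{-1/2}$ and $\theta=1/(2e\eta d)$.
> 2. Prepare the uniform superposition and apply $e^{isf}$.
> 3. In the Hadamard basis, multiply $|S\rangle$ by $e^{-i\theta|S|}$.
> 4. Measure in the original basis and return the result.

**Theorem 5.** *In the setting of Theorem 4(a), Algorithm 1 has value at least $\frac1{21}\sqrt{d/L}$.*

*Proof.* The kernel equals $\prod_i(1-\eta+\eta\sigma_i\sigma'_i)$. So the Fourier coefficients $\hat f_A$ are independent Gaussians with variances $q_A=\eta^{|A|}(1-\eta)^{d-|A|}$.

Let $\hat\psi(S)$ be the Hadamard amplitudes after step 2, and let $\pi(S)=\mathbb E|\hat\psi(S)|^2$. Since $\partial\hat\psi(S)/\partial\hat f_A=is\hat\psi(S\triangle A)$, Gaussian integration by parts gives
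$$\mathbb E\big[\hat f_A\,\overline{\hat\psi(S\triangle A)}\,\hat\psi(S)\big]=isq_A\big(\pi(S\triangle A)-\pi(S)\big).$$
Put $J=|S\triangle A|-|S|$. Multiplying by $e^{i\theta J}$ and summing over $S$ and $A$ gives
$$\mathbb Ef(X)=2s\,\mathbb E\sin(\theta J),$$
where $S\sim\pi$ and $A\sim q$ are independent.

Flipping coordinate $i$ changes $f$ by a Gaussian of variance $4\eta$. Hence $1-2\Pr[i\in S]=e^{-2\eta s^2}=1/e$, and $\mathbb EJ=\eta d/e$. Since $\eta d\ge1$, we also have $\mathbb EJ^2\le\mathbb E|A|^2\le2(\eta d)^2$. The inequality $\sin y\ge y-y^2/2$ now gives $\mathbb E\sin(\theta J)\ge1/(4e^2)$. Finally $\eta\le L/d$, so the value is at least $\sqrt{d/L}/(2\sqrt2e^2)$. ∎

Thus for every $1\le T\le d/L$, the optimal value lies between $c\sqrt{d/L}$ and $C\sqrt{d/L}\log L$.

## 6. Results for polynomial kernels

We now specialize to $\xi(t)=t^p$, with $p$ fixed and $d\to\infty$. The first consequence concerns QAOA, whose $T$ layers alternate the phase $e^{is_tf}$ with a mixing unitary.

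**Corollary 3.** *Let $p\ge2$. On the hypercube, QAOA of depth $T=o(d)$ satisfies*
$$\limsup_{d\to\infty}\frac{\mathbb Ef(X)}{\mathbb E\max f}\le\frac{C\log p}{\sqrt p}.$$
*This holds for any initial state, mixers and angles chosen independently of $f$. It also holds if each of the $2T$ angles is a $b$-bit number chosen with full knowledge of $f$, provided $Tb=o(d)$.*

*Proof.* As in Theorem 4, $\mathbb E\max f\ge c\sqrt d$. The first claim then follows from Theorem 2. For the second, sum the tail bound of Theorem 2 over the $2^{2Tb}=e^{o(d)}$ choices of angles. ∎

The second consequence concerns tensor PCA (Richard and Montanari, 2014). Here the objective is $f(y)+\beta\sqrt d\,(x\cdot y)^p$ for a hidden uniform unit vector $x$. When $\beta$ is a large constant, exhaustive search finds a vector correlated with $x$.

**Corollary 4.** *Fix $p\ge5$ and $\beta,\epsilon>0$. There is $c'>0$ such that, for large $d$, every algorithm with at most $c'd$ queries achieves $|X\cdot x|\ge\epsilon$ with probability at most $e^{-c'd}$.*

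*Proof.* Apply Theorem 1 with $\nu$ uniform, $\lambda=\beta\sqrt d$, $S_a=\{x:|X_a\cdot x|\ge\epsilon\}$ and $T\le K=\lfloor\omega d\rfloor$, where $\omega\in(0,1)$. Then
$$m\le2e^{-\epsilon^2d/2},\qquad N_{pK}(\nu)\le(p\omega)^{pK/2},\qquad M\le2^{(p+5)K},$$
and $\kappa=O_{p,\beta}(1/\omega)$. For a constant $A=A(p,\beta)$, the success probability is therefore at most
$$2e^{-\epsilon^2d/2}(A/\omega)^{2K}+(A/\omega)^2\big(A\,\omega^{p/2-2}\big)^K.$$
Since $p>4$, both terms are $e^{-\Omega(d)}$ for a small enough constant $\omega$. ∎

## 7. Related work

Quantum Bayesian optimization was studied by Dai et al. (2023), who reduce the cost of noise but retain a dependence on the information gain of the kernel. For classical optimization of GP samples in high dimension, Wu et al. (2023) examine local methods, and Benning and Döring (2026) describe the limiting progress of gradient methods.

Closest to our work are the limitations of QAOA on random objectives. Farhi et al. (2020) and Chou et al. (2022) treat sparse problems up to logarithmic depth. For dense $p$-spin models, Basso et al. (2022) treat constant depth, and Anshu and Metger (2023) reach depth $o(\log\log d)$. These two results apply to small even $p$, whereas Corollary 3 is informative only for large $p$. In exchange, our bound covers every sublinear depth and arbitrary operations between queries. We know of no earlier limitation for fixed $p$ beyond logarithmic depth. Boulebnane et al. (2026) study the performance of deep QAOA on spin glasses through spin-boson systems. Decoded quantum interferometry (see Zhou et al., 2026) uses an explicit list of the terms of the objective, so it lies outside our model.

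For classical Lipschitz algorithms on even spin glasses, Huang and Sellke (2022) identify the exact optimal value; Montanari (2026) surveys this area. Worst-case quantum lower bounds for optimization (Garg et al., 2021; Zhang and Li, 2023) use specially built functions in which most queries do not depend on the hidden directions at all. A smooth GP sample lacks this property.

Several of our ingredients are established. Summing errors over queries is the hybrid argument of Bennett et al. (1997). Purifying a random oracle to record the queries follows Ambainis (2002) and Zhandry (2019). Ambainis et al. (2011) exploit symmetries of the oracle register, and Lemma 1 is a form of the familiar fact that low rank restricts which representations of $U(d)$ can occur. Simchowitz et al. (2018) use planting to prove classical query lower bounds for PCA. The step we believe to be new is to expand the planted phase about an estimated frequency, with the remainder controlled by Lemma 2.

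## 8. Conclusion

We have shown that quantum algorithms need a linear number of queries to maximize GP samples with short length scales, however precise the queries are. On the hypercube, a budget of $d/L$ queries improves on a single query by at most a factor $O(\log L)$.

Our bounds do not identify the exact optimal value. In particular, we do not know whether sublinearly many quantum queries can exceed the threshold of Huang and Sellke (2022). The proof also stops at $T\approx d$, where the rank of the frequencies no longer constrains them. Superlinear lower bounds would require a replacement for Lemma 1.

## References

- Ambainis, A. Quantum lower bounds by quantum arguments. *JCSS*, 2002.
- Ambainis, A., Magnin, L., Roetteler, M., and Roland, J. Symmetry-assisted adversaries for quantum state generation. *CCC*, 2011.
- Anshu, A. and Metger, T. Concentration bounds for quantum states and limitations on the QAOA from polynomial approximations. *Quantum*, 2023.
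- Bargmann, V. On a Hilbert space of analytic functions and an associated integral transform. *CPAM*, 1961.
- Basso, J., Gamarnik, D., Mei, S., and Zhou, L. Performance and limitations of the QAOA at constant levels on large sparse hypergraphs and spin glass models. *FOCS*, 2022.
- Bennett, C., Bernstein, E., Brassard, G., and Vazirani, U. Strengths and weaknesses of quantum computing. *SIAM J. Comput.*, 1997.
- Benning, F. and Döring, L. Gradient span algorithms make predictable progress in high dimension. *JMLR*, 2026.
- Boulebnane, S., et al. Decoupling of the QAOA into independent spin-boson systems and high-depth performance on pure and mixed spin glasses. arXiv:2609.40309, 2026.
- Chou, C.-N., Love, P., Sandhu, J. S., and Shi, J. Limitations of local quantum algorithms on random Max-k-XOR and beyond. *ICALP*, 2022.
- Dai, Z., et al. Quantum Bayesian optimization. *NeurIPS*, 2023.
- Farhi, E., Gamarnik, D., and Gutmann, S. The quantum approximate optimization algorithm needs to see the whole graph: a typical case. arXiv:2004.09002, 2020.
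- Farhi, E., Goldstone, J., and Gutmann, S. A quantum approximate optimization algorithm. arXiv:1411.4028, 2014.
- Garg, A., Kothari, R., Netrapalli, P., and Sherif, S. No quantum speedup over gradient descent for non-smooth convex optimization. *ITCS*, 2021.
- Huang, B. and Sellke, M. Tight Lipschitz hardness for optimizing mean field spin glasses. *FOCS*, 2022.
- Jordan, S. Fast quantum algorithm for numerical gradient estimation. *Phys. Rev. Lett.*, 2005.
- Montanari, A. Spin glass concepts in computer science, statistics, and learning. arXiv:2602.23326, 2026.
- Oh, C., Tomczak, J., Gavves, E., and Welling, M. Combinatorial Bayesian optimization using the graph Cartesian product. *NeurIPS*, 2019.
- Richard, E. and Montanari, A. A statistical model for tensor PCA. *NeurIPS*, 2014.
- Simchowitz, M., El Alaoui, A., and Recht, B. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
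- Srinivas, N., Krause, A., Kakade, S., and Seeger, M. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010.
- Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Wu, K., Kim, K., Garnett, R., and Gardner, J. The behavior and convergence of local Bayesian optimization. *NeurIPS*, 2023.
- Zhandry, M. How to record quantum queries, and applications to quantum indifferentiability. *CRYPTO*, 2019.
- Zhang, C. and Li, T. Quantum lower bounds for finding stationary points of nonconvex functions. *ICML*, 2023.
- Zhou, L., Shutty, N., Sellke, M., and Jordan, S. Gibbs sampling in the shattered phase by decoded quantum interferometry. arXiv:2609.40345, 2026.
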